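\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{construction}{Construction}
\newcommand{\condition}[2]{\begin{center}\fbox{\parbox{0.85\textwidth}{%
\centerline{\textsc{#1}}\smallskip #2}}\end{center}}

\title{No Justified Complaints from a Single Linear Program}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that users share several divisible resources, that each uses them
in fixed proportions, and that each is entitled to a fixed fraction of the
system. Dolev, Feitelson, Halpern, Kupferman, and Linial proved that some
allocation gives every user either his whole request or his entitlement on
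a saturated resource. Gutman and Nisan showed that a market equilibrium is
such an allocation. The equilibrium can be irrational, and is approximated
by convex programming. We give one explicit linear program, of polynomial
size, every optimal solution of which yields an allocation that is exactly
fair in this sense and also envy-free. Combined with the recent strongly
polynomial algorithm for linear programming, this finds a fair allocation
in strongly polynomial time. Conversely, finding a fair allocation is at
least as hard as solving a Markov decision process with arbitrary
discount. The guarantee is sharp in the following sense. If $N$ users have
equal entitlements and no resource is requested by all of them, then the
share $1/N$ can always be raised to $1/(N-1)$, but finding such an
allocation is PPAD-complete.
\end{abstract}

\noindent\textbf{Keywords:} multi-resource fairness, bottlenecks, envy,
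linear programming.

\section{Introduction}

The users of a shared computer system compete for processors, memory, and
bandwidth, and they need these in different proportions. An agreement that
gives one of them a fifth of the system must therefore be interpreted.
Dolev et al.~\cite{dolev} proposed to look only at the \emph{bottlenecks},
the resources that are fully used. A user has no justified complaint if he
is served in full, or if he holds at least his agreed fraction of some
bottleneck. Their main theorem says that all users can be left without a
justified complaint at once.

How should such an allocation be found? The difficulty is that the
bottlenecks depend on the allocation. Dolev et al.\ observed that linear
programming suffices if the bottlenecks are known in advance. Since they
are not, the existing methods turn to nonlinear tools: a differential
equation~\cite{dolev}, or a convex program with a logarithmic
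objective~\cite{gutman}. Both approach a fair allocation in the limit.
Yet fairness asks for resources to be exactly saturated, and the limit may
be irrational.

We show that linear programming suffices without knowing the bottlenecks.
For $N$ users and $m$ resources in the model of~\cite{dolev}, we write down
one linear program with at most $N(m+1)$ variables, such that \emph{every
optimal solution yields an allocation with no justified complaints and no
envy} (Theorem~\ref{thm:main}). The idea is to replace the logarithm by a
piecewise-linear function that bends only where a user reaches his
entitlement on some resource. This function may approximate the logarithm
very poorly, but with the right slopes no fairness is lost.

By the 2026 results on linear programming~\cite{openai,li}, it follows
that an exactly fair and envy-free allocation can be found with a number
of arithmetic operations that is polynomial in $N$ and $m$ alone. This
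answers the algorithmic question of Dolev et al.\ in its strong form. If
$m$ is fixed and envy is ignored, a classical algorithm solves our program
in $O(N)$ operations.

Section~\ref{sec:limits} examines how much further one can go. Any
strongly polynomial algorithm for the problem also solves discounted
Markov decision processes in strongly polynomial time. Two small changes
make the problem PPAD-hard, although solutions still exist. One is to
divide each resource among only those users who request it. The other is
to let usage be piecewise linear, with two pieces, rather than linear.

\section{Prior Work}

Ghodsi et al.~\cite{ghodsi} introduced dominant resource fairness, which
equalizes the users' largest shares. It is easy to compute, but it may
leave a user below his entitlement on every bottleneck. Dolev et
al.~\cite{dolev} introduced the condition studied here, proved that it can
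be met, and asked for a method polynomial in $N$ and $m$. Zeldes and
Feitelson~\cite{zeldes} proposed an on-line scheduler aimed at the same
condition.

The closest work is that of Gutman and Nisan~\cite{gutman}. They treat
entitlements as budgets in a Fisher market, and show that an equilibrium
has no justified complaints. This proves existence even for nonlinear
usage (perfectly complementary utilities). For linear usage it gives a
polynomial-time algorithm through the Eisenberg--Gale convex
program~\cite{eisenberg,codenotti}. The number of operations depends on
the bit length of the data and on the desired accuracy. Standard methods
for rounding approximate solutions to exact ones~\cite{gls} also depend on
the bit length. Thus we claim no novelty for polynomial time as such, or
for the existence of fair allocations without envy. The contribution is
the exact linear formulation and the running times that follow from it. We
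take from~\cite{gutman} the idea of certifying fairness by prices.
Representing a concave function by one variable per linear piece is
classical~\cite{charnes}.

Bonald and Roberts~\cite{bonald} proposed a stronger condition for equal
entitlements, \emph{bottleneck max fairness}, in which every user holds a
largest share of some bottleneck. We show that finding such an allocation
is PPAD-hard.

Finally, OpenAI~\cite{openai} recently gave a strongly polynomial
algorithm for linear programming, and Li, Tang, and Fang~\cite{li}
improved its running time. Both works are preprints. Among our results,
only Corollary~\ref{cor:time}(a) depends on them.

\section{Sharing without Complaints or Envy}

There are $N$ users and $m$ resources, each of capacity 1. User $i$ has an
entitlement $e_i\ge0$, where $\sum_i e_i=1$, and requests an amount
$r_{ij}\in[0,1]$ of resource $j$. We write $r_i=(r_{i1},\dots,r_{im})$,
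and compare vectors coordinatewise. An \emph{allocation} grants user $i$ a
fraction $x_i\in[0,1]$ of his request, subject to
\begin{equation}\label{eq:cap}
\sum_i x_ir_{ij}\le1\qquad\text{for every resource } j.
\end{equation}
Resource $j$ is a \emph{bottleneck} if equality holds. Following
\cite{dolev}, we call an allocation \emph{fair} if it meets the first of
the two conditions below.

\condition{No Justified Complaints}{For every user $i$ with $x_i<1$ there
is a bottleneck $j$ with $x_ir_{ij}\ge e_i$.}

\condition{No Envy}{There are no users $i,k$ with positive entitlements
and number $z$ with $x_i<z\le1$ such that
$z\,r_i\le (e_i/e_k)\,x_kr_k$.}

The second condition says that no user could do more with another user's
bundle, after scaling it by the ratio of their entitlements. Envy-freeness
is listed in the 2011 version of~\cite{dolev} as a property of fair
allocations, but it has to be required separately. For example, take equal
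entitlements, $r_1=r_2=(1,0)$, and $r_3=(0,1)$. The allocation
$(\frac13,\frac23,1)$ is fair, and user 1 envies user 2.

The market equilibrium meets both conditions, but it solves a more
demanding problem. Take equal entitlements and
\begin{equation}\label{eq:example}
r_1=(1,0),\qquad r_2=(0,1),\qquad r_3=(1,\tfrac12).
\end{equation}
The allocations that saturate both resources are $(1-z,1-z/2,z)$. The
equilibrium maximizes $x_1x_2x_3$, which gives $z=1-1/\sqrt3$. However,
every $z\in[\frac13,\frac23]$ is fair, and every $z\in[\frac13,\frac12]$
is also envy-free. Our program exploits this freedom.

\section{Finding a Fair Allocation}

\begin{theorem}\label{thm:main}
Given entitlements $e_i\ge0$ with $\sum_ie_i=1$ and requests
$r_{ij}\in[0,1]$, one can construct a feasible linear program with at most
$N(m+1)$ variables, each confined to a bounded interval, and at most
$m+N(N-1)$ further constraints, such that every optimal solution yields an
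allocation with
\begin{enumerate}
\item[(1)] no justified complaints, and
\item[(2)] no envy.
\end{enumerate}
If only (1) is required, $m$ further constraints suffice. Constructing the
program and reading off the allocation take $O(Nm(N+m))$ arithmetic
operations and comparisons.
\end{theorem}

We first treat (1) alone, where the argument is short, and give the full
proof in Section~\ref{sec:proof}.

\subsection{Simplifying Assumptions}

A user with $r_i=0$ is given $x_i=1$ and removed. He neither envies nor is
envied. The remaining users with $e_i=0$ are set aside until the others
have been served. We then take them one at a time, and raise $x_i$ from 0
until it reaches 1 or some resource that $i$ requests is saturated. This
leaves them without a complaint, and it preserves all bottlenecks and all
other users' bundles.

We may therefore assume that $e_i>0$ and $r_i\ne0$ for all $i$, and that
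$\sum_ie_i\le1$.

\subsection{Proof Structure}

It is convenient to measure service by the \emph{level} $t_i=x_i/e_i$,
which lies between 0 and $b_i=1/e_i$. User $i$ has his entitlement on
resource $j$ exactly when $t_ir_{ij}\ge1$. So only finitely many levels
matter for his complaint.

\begin{definition}
The \emph{grid} of user $i$ is
\[
G_i=\{b_i\}\cup\{1/r_{ij}:\ r_{ij}>0,\ 1/r_{ij}\le b_i\}.
\]
For $g\in G_i$, let $g^-$ be the preceding point of $G_i$, or 0 if there
is none. We call $(g^-,g]$ \emph{segment} $g$. For a level $t_i<b_i$, let
$t_i^+$ be the least point of $G_i$ that is strictly greater than $t_i$.
\end{definition}

Given prices $p_j\ge0$ for the resources, put $q_i=\sum_jp_jr_{ij}$. The
bundle of user $i$ costs $e_iq_it_i$. In a market equilibrium, a user who
is not fully served spends exactly his budget $e_i$, so that $q_it_i=1$.
This is the nonlinear equation that we want to avoid. The next lemma shows
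that it is enough for the user to stay within his budget, provided that
the next grid point would exhaust it. It is even enough that this happens
to some user with a smaller bundle.

\begin{lemma}\label{lem:cert}
Let $t$ be the level vector of an allocation, and let $p\ge0$ vanish
outside its bottlenecks. Suppose that
\begin{enumerate}
\item[(A)] $q_it_i\le1$ for every user $i$;
\item[(B)] for every $i$ with $t_i<b_i$ there is a user $\ell$ with
$t_\ell<b_\ell$, $\;t_\ell r_\ell\le t_ir_i$, and $q_\ell t_\ell^+\ge1$.
\end{enumerate}
Then $\sum_jp_j\le1$, and the allocation has no justified complaints.
\end{lemma}

\begin{proof}
Let $P=\sum_jp_j$. Every resource with a positive price is saturated, so
by (A),
\begin{equation}\label{eq:money}
P=\sum_jp_j\sum_ie_it_ir_{ij}=\sum_ie_iq_it_i\le\sum_ie_i\le1.
\end{equation}
Fix $i$ with $t_i<b_i$. We need a bottleneck $j$ with $t_ir_{ij}\ge1$.

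If $P=1$, then \eqref{eq:money} forces $q_it_i=1$, that is,
$\sum_jp_jt_ir_{ij}=1$. The left side is a weighted average over
bottlenecks, so $t_ir_{ij}\ge1$ for one of them.

If $P<1$, take $\ell$ as in (B). Since
$\sum_jp_jt_\ell^+r_{\ell j}\ge1>P$, some $j$ with $p_j>0$ satisfies the
strict inequality $t_\ell^+r_{\ell j}>1$. Then
$1/r_{\ell j}<t_\ell^+\le b_\ell$, so $1/r_{\ell j}$ is a point of
$G_\ell$ below $t_\ell^+$. By the definition of $t_\ell^+$, it is at most
$t_\ell$. Hence $t_ir_{ij}\ge t_\ell r_{\ell j}\ge1$.
\end{proof}

It remains to design a linear program whose multipliers satisfy (A) and
(B).

\subsection{The Case of Complaints Alone}

\begin{construction}\label{con:basic}
Introduce a variable $y_{ig}$ for each user $i$ and each $g\in G_i$, and
write $t_i=\sum_{g\in G_i}y_{ig}$. The program is
\begin{align}
\text{maximize}\quad&\sum_ie_i\sum_{g\in G_i}\frac{y_{ig}}{g}\notag\\
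\text{subject to}\quad&\sum_ie_ir_{ij}t_i\le1
  &&\text{for all } j,\label{eq:lpcap}\\
&0\le y_{ig}\le g-g^-&&\text{for all } i\text{ and } g\in G_i.
  \label{eq:box}
\end{align}
A solution yields the allocation $x_i=e_it_i$.
\end{construction}

We use linear programming duality in the following form. Suppose that $y$
maximizes this objective over those points of a polytope $Y$ that satisfy
\eqref{eq:lpcap}. Then there are multipliers $p_j\ge0$, positive only when
\eqref{eq:lpcap} is tight at $y$, such that $y$ maximizes over all of $Y$
the function
\begin{equation}\label{eq:profit}
\Pi(y)=\sum_ie_i\sum_{g\in G_i}\Bigl(\frac1g-q_i\Bigr)y_{ig}.
\end{equation}
We call the $i$th term of the outer sum the \emph{profit} of user $i$.
Segment $g$ of user $i$ is \emph{affordable} if $q_ig\le1$, that is, if its
coefficient in $\Pi$ is nonnegative. The affordable segments come first in
$G_i$, so their total length $a_i$ satisfies $q_ia_i\le1$.

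For Construction~\ref{con:basic}, take $Y$ to be the box \eqref{eq:box}.
Then $y_{ig}=0$ on every unaffordable segment, so $t_i\le a_i$, which
gives (A). If $t_i<b_i$, some segment $g\le t_i^+$ is not full, since
these segments have total length $t_i^+>t_i$. Its coefficient cannot be
positive, so $q_it_i^+\ge q_ig\ge1$. This gives (B) with $\ell=i$. By
Lemma~\ref{lem:cert}, every optimal solution is fair.

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

We now deal with envy as well. Let
\[
\gamma_{ik}=\min_{j:\,r_{ij}>0}\ \frac{r_{kj}}{r_{ij}},
\]
which is the largest number $\gamma$ such that $\gamma r_i\le r_k$. From
this description, for all users $i,k,\ell$ and all prices $p\ge0$,
\begin{equation}\label{eq:gamma}
\gamma_{ii}=1,\qquad \gamma_{i\ell}\gamma_{\ell k}\le\gamma_{ik},\qquad
\gamma_{ik}q_i\le q_k.
\end{equation}
In terms of levels, the no envy condition reads
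\begin{equation}\label{eq:ef}
t_i\ge\min\{b_i,\gamma_{ik}t_k\}\qquad\text{for all } i,k.
\end{equation}
We call any $t\in\prod_i[0,b_i]$ that satisfies \eqref{eq:ef}
\emph{envy-free}, whether or not it respects the capacities. Because of
the minimum, these vectors need not form a convex set. We therefore impose
a linear relaxation, and prove that optimal solutions satisfy
\eqref{eq:ef} nevertheless.

\begin{construction}\label{con:full}
Add to Construction~\ref{con:basic} the constraints
\begin{equation}\label{eq:lpenvy}
t_i\ \ge\ \gamma_{ik}\sum_{g\in G_k:\ \gamma_{ik}g\le b_i}y_{kg}
\qquad\text{for all } i\ne k.
\end{equation}
From now on, $Y$ is the polytope defined by \eqref{eq:box} and
\eqref{eq:lpenvy}.
\end{construction}

The program is feasible, since $y=0$ is a solution. For
$t\in\prod_i[0,b_i]$, let $y(t)$ be the \emph{packed} vector with these
levels, obtained by filling each user's segments in increasing order. The
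coefficients in \eqref{eq:profit} decrease with $g$. Hence, among all
vectors in the box with levels $t$, the packed one maximizes every user's
profit.

The proof proceeds by three lemmas. The first supplies points of $Y$ for
comparison. The second establishes envy-freeness and (A), and the third
establishes (B).

\begin{lemma}\label{lem:closure}
\begin{enumerate}
\item[(a)] For each user $k$ and each $s\ge0$, the vector
$(\min\{b_i,\gamma_{ik}s\})_i$ is envy-free.
\item[(b)] The coordinatewise maximum of finitely many envy-free vectors
is envy-free.
\item[(c)] If $t$ is envy-free, then $y(t)\in Y$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from
$\gamma_{i\ell}\min\{b_\ell,\gamma_{\ell k}s\}\le\gamma_{ik}s$, which
holds by \eqref{eq:gamma}. For (b), given $i$ and $k$, apply \eqref{eq:ef}
to a vector that attains the maximum in coordinate $k$. For (c), the right
side of \eqref{eq:lpenvy} is at most $\gamma_{ik}t_k$. It is also at most
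$b_i$, because when $\gamma_{ik}>0$ the segments in the sum have total
length at most $b_i/\gamma_{ik}$. Now use \eqref{eq:ef}.
\end{proof}

Fix an optimal solution $y$ of Construction~\ref{con:full}, with levels
$t$ and multipliers $p$. Thus $y$ maximizes $\Pi$ over $Y$.

\begin{lemma}\label{lem:A}
The vector $t$ is envy-free and satisfies (A).
\end{lemma}

\begin{proof}
Let $v_k$ be the sum of $y_{kg}$ over the affordable segments of user $k$.
Then $v_k\le t_k$ and $q_kv_k\le1$. Define
\[
t'_i=\max_k\ \min\{b_i,\gamma_{ik}v_k\}.
\]
By Lemma~\ref{lem:closure}, $t'$ is envy-free and $y(t')\in Y$. Taking
$k=i$ shows that $t'_i\ge v_i$. By \eqref{eq:gamma}, we also have
$q_it'_i\le\max_kq_kv_k\le1$. So it suffices to prove that $t'=t$.

We claim that each user's profit at $y(t')$ is at least his profit at $y$,
and is strictly greater if $t'_i\ne t_i$. Since $y$ maximizes $\Pi$ over
$Y$, the claim implies $t'=t$.

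Suppose first that $q_ib_i<1$. Then all of user $i$'s coefficients in
$\Pi$ are positive, so $t_i=v_i\le t'_i$. Packing his segments does not
decrease his profit. Raising his level from $t_i$ to $t'_i$ then increases
it, strictly if $t'_i>t_i$.

Suppose next that $q_ib_i\ge1$. Every affordable segment $g$ of another
user $k$ satisfies
\[
q_i\gamma_{ik}g\le q_kg\le1\le q_ib_i .
\]
As $q_i>0$, this gives $\gamma_{ik}g\le b_i$, so the segment appears in
\eqref{eq:lpenvy}. Hence $t_i\ge\gamma_{ik}v_k$ for all $k\neq i$, and the
same holds for $k=i$. It follows that $v_i\le t'_i\le t_i$. The
unaffordable segments of user $i$ hold a total of $t_i-v_i$, so we can
remove $t_i-t'_i$ from them. Their coefficients are negative, so this
increases his profit, strictly if $t'_i<t_i$. Packing what remains does
not decrease it. This proves the claim.
\end{proof}

\begin{lemma}\label{lem:B}
The vector $t$ satisfies (B).
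\end{lemma}

\begin{proof}
By Lemmas~\ref{lem:closure} and~\ref{lem:A}, $y(t)\in Y$. Since
$\Pi(y(t))\ge\Pi(y)$, the vector $y(t)$ also maximizes $\Pi$ over $Y$.

Fix $i$ with $t_i<b_i$. We raise user $i$ slightly, together with everyone
who would then envy him. For $h>0$, let
\[
t^h_\ell=\max\bigl\{t_\ell,\ \min\{b_\ell,\gamma_{\ell i}(t_i+h)\}\bigr\}.
\]
By Lemma~\ref{lem:closure}, $y(t^h)\in Y$. Put
\[
D=\{\ell:\ t_\ell<b_\ell,\ \gamma_{\ell i}>0,\
t_\ell=\gamma_{\ell i}t_i\},
\]
and note that $i\in D$. By \eqref{eq:ef}, a user $\ell\notin D$ has
$t_\ell=b_\ell$, or $\gamma_{\ell i}=0$, or $t_\ell>\gamma_{\ell i}t_i$.
In each case $t^h_\ell=t_\ell$ for small $h$. For $\ell\in D$ and small
$h$, we have $t^h_\ell=t_\ell+\gamma_{\ell i}h\le t_\ell^+$. Therefore
\[
0\ \ge\ \Pi(y(t^h))-\Pi(y(t))
=h\sum_{\ell\in D}e_\ell\gamma_{\ell i}
\Bigl(\frac1{t_\ell^+}-q_\ell\Bigr).
\]
So some $\ell\in D$ has $q_\ell t_\ell^+\ge1$. For this user,
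$t_\ell r_\ell=t_i\gamma_{\ell i}r_\ell\le t_ir_i$.
\end{proof}

Lemma~\ref{lem:A} gives conclusion (2) of the theorem, and
Lemmas~\ref{lem:cert}, \ref{lem:A}, and~\ref{lem:B} give conclusion (1).
The size bounds hold because $|G_i|\le m+1$. Sorting the grids and writing
\eqref{eq:lpcap} take $O(Nm^2)$ operations. Computing the $\gamma_{ik}$
and the nonzero coefficients of \eqref{eq:lpenvy} takes $O(N^2m)$.
Theorem~\ref{thm:main} is proved.

\medskip
To illustrate, return to example \eqref{eq:example}. The grids are
$G_1=G_2=\{1,3\}$ and $G_3=\{1,2,3\}$. An optimal solution saturates both
resources, so $x=(1-z,1-z/2,z)$, and \eqref{eq:lpenvy} reduces to
$z\le\frac12$. As a function of $z$, the objective has slope
$1-\frac13-\frac16>0$ below $\frac13$, and slope
$\frac12-\frac13-\frac16=0$ between $\frac13$ and $\frac12$. The optimal
solutions are thus those with $z\in[\frac13,\frac12]$.

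\subsection{Running Time}

An algorithm is \emph{strongly polynomial} if its number of arithmetic
operations and comparisons is polynomial in the dimensions of the input,
and if on rational input all intermediate numbers have polynomial bit
length. We use two results.
\begin{itemize}
\item A linear program with $n$ variables and $M$ inequalities can be
solved exactly by a deterministic strongly polynomial
algorithm~\cite{openai}. In fact $O(nM^2+M^{50})$ operations
suffice~\cite[Theorem~1]{li}.
\item For fixed $d$, a linear program with $n$ variables in bounded
intervals and $d$ further constraints can be solved in $O(n)$ operations.
This is a special case of the $d$-dimensional linear multiple choice
knapsack problem~\cite{zemel}.
\end{itemize}
Each coefficient of our programs is obtained from the input by a constant
number of arithmetic operations. Applying the first result to
Construction~\ref{con:full} and the second to
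Construction~\ref{con:basic}, we obtain the following.

\begin{corollary}\label{cor:time}
\begin{enumerate}
\item[(a)] An allocation with no justified complaints and no envy can be
found exactly in strongly polynomial time.
\item[(b)] For fixed $m$, an allocation with no justified complaints can
be found exactly in $O(N)$ operations.
\end{enumerate}
\end{corollary}

The exponent in (a) is very large. In practice one would give the program
to an ordinary solver, since any optimal solution will do.

\subsection{Complaints by Groups}

The lemmas remain valid, with the same proofs, if finitely many points of
$(0,b_i]$ are added to $G_i$. A finer grid gives groups an approximate
guarantee, while the guarantees for individuals stay exact.

\begin{proposition}
Let all entitlements be positive, and let $0<\varepsilon\le1$. With
$O(1+\varepsilon^{-1}\log(1/e_i))$ more variables for each user $i$,
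Theorem~\ref{thm:main} yields an allocation with the following additional
property. For every nonempty set $S$ of users who are not fully served,
some bottleneck $j$ satisfies
\[
\sum_{i\in S}x_ir_{ij}\ \ge\ \frac1{1+\varepsilon}\sum_{i\in S}e_i .
\]
\end{proposition}

\begin{proof}
Add to $G_i$ the powers of $1+\varepsilon$ in $[1,b_i]$. For $i\in S$,
take $\ell$ as in (B). User $\ell$ is not fully served and has no
justified complaint, so $t_\ell r_{\ell j}\ge1$ for some $j$. Hence
$t_\ell\ge1$, and $t_\ell^+\le(1+\varepsilon)t_\ell$. Thus
$q_it_i\ge q_\ell t_\ell\ge1/(1+\varepsilon)$. Summing, we get
\[
\sum_jp_j\sum_{i\in S}x_ir_{ij}=\sum_{i\in S}e_iq_it_i
\ge\frac1{1+\varepsilon}\sum_{i\in S}e_i .
\]
The claim follows, since $\sum_jp_j\le1$ and only bottlenecks have
positive prices.
\end{proof}

\section{Limits on Further Improvement}\label{sec:limits}

\subsection{Markov Decision Processes}

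Is a tool as heavy as general linear programming needed for
Corollary~\ref{cor:time}(a)? Some evidence comes from Markov decision
processes. For these, classical methods are strongly polynomial when the
discount is fixed~\cite{ye}. To our knowledge, no strongly polynomial
algorithm for arbitrary discount was known before~\cite{openai}.

Such a process has states $1,\dots,N$ and a discount $\theta\in[0,1)$.
Each action $a$ belongs to a state $s(a)$, and has a cost $c_a$ and a
probability vector $T_a$ of transitions. Every state has at least one
action. The Bellman equation
\[
v_s=\min_{a:\,s(a)=s}\,(c_a+\theta\,T_a\cdot v)
\]
has a unique solution, and an optimal policy chooses a minimizing action
at each state. Adding one constant to all costs, or multiplying them by a
positive constant, preserves the minimizing actions.

\begin{theorem}\label{thm:mdp}
Finding an optimal policy, with the discount part of the input, reduces in
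strongly polynomial time to finding one allocation with no justified
complaints, for users with equal entitlements.
\end{theorem}

\begin{proof}
We may assume that $0\le c_a\le1$ and, by adding isolated states, that
$N\ge3$. Let
\[
\kappa=\frac{1-\theta}{N}\in(0,\tfrac13],\qquad \delta=2\kappa^2,\qquad
\pi_{ai}=\theta T_{ai}+\kappa .
\]
Each $\pi_a$ is a probability vector with entries at least $\kappa$.
Create a user for each state and a resource for each action, with
\[
r_{ia}=\frac{2-\pi_{ai}}{2+\delta c_a}\ \text{ if } i=s(a),\qquad
r_{ia}=\frac{1-\pi_{ai}}{2+\delta c_a}\ \text{ otherwise}.
\]
All requests lie in $[0,1]$, and $r_{ia}\le(1-\kappa)/2$ when $i\ne s(a)$.
With $X=\sum_ix_i$, the capacity constraint of resource $a$ is
\begin{equation}\label{eq:mdp}
X+x_{s(a)}-\pi_a\cdot x\le2+\delta c_a .
\end{equation}

Let $x$ be fair, and let $x_{\max}$ be its largest coordinate. Applying
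\eqref{eq:mdp} to an action of a state that attains $x_{\max}$ gives
\begin{equation}\label{eq:spread}
X+(1-\theta)(x_{\max}-X/N)\le2+\delta .
\end{equation}
In particular, $X\le2+\delta<N$. Let $x_s$ be the smallest coordinate.
Then $x_s\le X/N<1$, so user $s$ holds at least $1/N$ of some bottleneck
$a$. If $s(a)\ne s$, his share would be at most
$(1+\kappa^2)(1-\kappa)/N<1/N$. So $s(a)=s$. Equality in \eqref{eq:mdp},
together with $x_s\le\pi_a\cdot x$, now gives $X\ge2$.

The upper bound on $x_{\max}$ in \eqref{eq:spread} decreases with $X$, so
\[
x_{\max}\le\frac2N+\frac{\delta}{1-\theta}=\frac{2(1+\kappa)}N<1 .
\]
Thus nobody is fully served, and a user $i\ne s(a)$ holds at most
$(1-\kappa^2)/N<1/N$ of resource $a$. By fairness, every state has an
action of its own for which \eqref{eq:mdp} is tight. That is,
\[
x_s=\min_{a:\,s(a)=s}(\delta c_a+\theta\,T_a\cdot x)+(2-X+\kappa X)
\qquad\text{for all } s .
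\]
So $x/\delta$ solves the Bellman equation with all costs shifted by the
same constant. Choosing a bottleneck action at each state gives an optimal
policy.
\end{proof}

\subsection{Larger Shares and Nonlinear Usage}

If a user does not request a resource, it seems natural to pass his claim
on it to the others. The mildest form of this change already makes the
problem hard. In this section the data are rational and solutions are
required to be exact.

\begin{theorem}\label{thm:ppad}
Suppose that each resource is requested by at most $N-1$ of the $N\ge2$
users. Then there is an allocation in which every user is fully served or
holds at least $1/(N-1)$ of a bottleneck. Finding one is PPAD-complete.
\end{theorem}

\begin{proof}
Let $\beta=1/(N-1)$, and define a continuous map of $[0,1]^N$ to itself by
\[
F_i(x)=\min\Bigl\{1,\ \min_{j:\,r_{ij}>0}
\frac{\max\{\beta,\ 1-\sum_{k\ne i}x_kr_{kj}\}}{r_{ij}}\Bigr\}.
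\]
By Brouwer's theorem it has a fixed point $x$. If resource $j$ were
overloaded, each user $i$ requesting it would have
$x_ir_{ij}>1-\sum_{k\ne i}x_kr_{kj}$, and hence $x_ir_{ij}\le\beta$. The
load would then be at most 1, a contradiction. If $x_i<1$, the resource
$j$ that attains the minimum is a bottleneck with $x_ir_{ij}\ge\beta$.
This proves existence. Finding a fixed point of a self-map of the cube,
given by a circuit of sums, maxima, minima, rational constants, and
multiplications by rational constants, is in PPAD~\cite{etessami}. This
proves membership.

For hardness we use symmetric Nash equilibrium in symmetric two-player
games, which is PPAD-hard by~\cite{chen} and the standard symmetrization.
Given an $n\times n$ cost matrix $C$ with $n\ge2$, the task is to find a
probability vector $z$ such that every $i$ with $z_i>0$ minimizes
$(Cz)_i$. Positive scaling and adding constants to columns preserve the
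solutions. So we may assume that $C_{ii}=1$ and
$|C_{ik}-1|\le\eta=1/(8n)$ for all $i,k$.

Create two users $i,i'$ for each strategy $i$, so that $N=2n$. Each user
$u\in\{i,i'\}$ \emph{owns} one resource, whose capacity constraint is
\begin{equation}\label{eq:gadget}
\frac1{K_i}\Bigl(x_u+\sum_{k\ne i}C_{ik}\,\frac{x_k+x_{k'}}2\Bigr)\le1,
\qquad K_i=\sum_kC_{ik}-\frac14\ \ge\ n-\frac38 .
\end{equation}
All requests lie in $[0,1]$, and the twin of $u$ does not request this
resource. Since $\eta(2n-1)<\frac14$, a user other than the owner holds at
most
\[
\frac{1+\eta}{2n-3/4}<\frac1{2n-1}=\beta
\]
of it. So in any solution, every user is fully served or owns a
bottleneck. In terms of $d_u=1-x_u$, constraint \eqref{eq:gadget} is
\begin{equation}\label{eq:lcp}
d_u\ \ge\ \frac14-\sum_{k\ne i}C_{ik}\,\frac{d_k+d_{k'}}2,
\end{equation}
and it is tight whenever $d_u>0$. Thus $d_u$ is the larger of 0 and the
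right side, and so $d_i=d_{i'}$. The vector $d=(d_1,\dots,d_n)\ge0$
therefore satisfies $(Cd)_i\ge\frac14$ for all $i$, with equality when
$d_i>0$. It is nonzero, and $d/\sum_id_i$ is a symmetric equilibrium.
\end{proof}

\begin{corollary}
The following problems are PPAD-hard:
\begin{enumerate}
\item[(a)] finding a bottleneck max fair allocation;
\item[(b)] finding an allocation with no justified complaints, for equal
entitlements, when each usage $x_ir_{ij}$ is replaced by a continuous
nondecreasing function of $x_i$ that vanishes at 0 and has at most two
linear pieces.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), use the instance above, and express each bound $x_u\le1$ by a
resource that only $u$ requests. If that resource is saturated, $u$ is
fully served. A largest share of any other bottleneck is at least
$1/(N-1)$. So a bottleneck max fair allocation solves the problem of
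Theorem~\ref{thm:ppad}.

For (b), replace $x_k$ and $x_{k'}$ inside the sum in \eqref{eq:gadget} by
$\max\{0,x_k-\frac12\}$ and $\max\{0,x_{k'}-\frac12\}$. Replace $K_i$ by
\[
K'_i=\frac34+\frac12\sum_{k\ne i}C_{ik}\ \ge\ \frac{2n+3/4}{4}>1 .
\]
A user other than the owner now holds at most
$(1+\eta)/(2n+\frac34)<1/N$ of a resource. Again every user is fully
served or owns a bottleneck, and in either case $x_u\ge\frac34$. In this
range the capacity constraints are exactly \eqref{eq:lcp}, and the rest of
the argument is unchanged.
\end{proof}

Thus, unless PPAD problems are solvable in polynomial time, the existence
theorem of Gutman and Nisan for nonlinear usage has no exact
polynomial-time counterpart.

\section{Conclusions}

When users consume resources in fixed proportions and each has one
entitlement for the whole system, a single linear program gives an
allocation with no justified complaints and no envy. The bottlenecks are
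found by the program, and its multipliers certify fairness. Both
assumptions matter: relaxing either one slightly makes the problem
PPAD-hard.

Several questions remain. Our guarantee for groups loses a factor of
$1+\varepsilon$, and we do not know whether it can be met exactly in
strongly polynomial time. For a fixed number of resources, it would be
useful to obtain envy-freeness in linear time as well. Finally, we do not
know whether Theorem~\ref{thm:mdp} has a direct converse, in which a fair
allocation is read off from one Markov decision process.

\end{document}
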